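\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact Number of Non-Forgetting Tasks in Continual Learning with Spherical Parameter Space and Clustered Task Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the number $T^*$ of tasks that can be learned without forgetting in Mirhosseini's spherical model of continual learning. Each task accepts a geodesic ball on a sphere in $\RR^d$, and the centers come from a Neyman-Scott process with von Mises-Fisher clusters of concentration $\kappa$, where $\kappa/d\to\alpha$. The known result is a sufficient condition that certifies a number of tasks independent of $d$. We replace it by matching upper and lower bounds. For a fixed number of tasks with angular radii $r_i$, we find the sharp feasibility criterion at every parent intensity. At constant intensity it is $\sum_i(\cos r_i)_+^2<1$. For $M$ clusters and a common radius $r\le\pi/2$, we find a phase transition at $\cos r=u/\sqrt M$, where $u=(\sqrt{1+4\alpha^2}-1)/(2\alpha)$, and we obtain the first-order asymptotics of $T^*$ throughout the transition. For smaller radii $T^*$ is bounded in probability. In the critical window $T^*/\sqrt d$ has an explicit limit law. For larger radii $T^*$ is exponential in $d$ and is asymptotic to $\gamma d/(ep_d)$, where $\gamma$ is an explicit constant and $p_d$ is the probability that a task rejects the circumcenter of the cluster centers. For $r>\pi/2$ we determine $T^*$ up to a factor of order $\log d$.
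\end{abstract}

\section{Introduction}

A continual learner receives tasks one after another and must fit each new task with parameters that still serve the old ones \cite{Wang2024}. This is possible only while the sets of parameters acceptable for the individual tasks have a common point \cite{Knoblauch2020}. The largest number $T^*$ of tasks for which a common point exists therefore limits every learner, including one with perfect memory.

Mirhosseini \cite{Mir2026} proposed a model in which $T^*$ can be studied as a function of loss curvature and task similarity. Parameters lie on a sphere in $\RR^d$, task $i$ accepts a cap of angular radius $r_i$ around its optimum, and the optima are drawn from a clustered point process. The typical angle between an optimum and its cluster center is $\arccos u$ for a constant $u\in(0,1)$. Theorem 1 of \cite{Mir2026} states that the first $T$ caps intersect with probability tending to one if $r^*:=\min_i r_i>\arccos u$ and
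\begin{equation}\label{old}
T<\frac{1}{\cos^2(r^*-\arccos u)}.
\end{equation}
No converse is given there. The bound does not involve the dimension or the number of clusters, and for $r^*\le\pi/2$ it never certifies more than $1/(1-u^2)$ tasks.

We find the true value of $T^*$. Theorem \ref{ThmFixed} gives the sharp form of (\ref{old}) for fixed $T$, arbitrary radii and any number of clusters. Our main result, Theorem \ref{ThmMain}, lets $T$ grow with $d$. With $M$ clusters and a common radius $r$, the number $T^*$ passes from order one, through order $\sqrt d$, to exponential order as $\cos r$ decreases through $u/\sqrt M$. The theorem gives the leading constant wherever $T^*$ diverges and $r\le\pi/2$, including the exponential phase.

The existence of a common point is a spherical perceptron problem. For symmetric points and hemispheres it was solved by Wendel \cite{Wendel1962}. For nonnegative $\cos r$ of order $d^{-1/2}$, the threshold is given by Gardner's formula \cite{Gardner1988}, proved in \cite{Shcherbina2003} and, by Gaussian comparison, in \cite{Stojnic2013}. Separability thresholds are also known for Gaussian data with a planted signal or with clusters \cite{Candes2020,Deng2022,Loureiro2021}. These thresholds concern $T$ proportional to $d$. The closest result we know that applies at all scales is due to Hayakawa, Lyons and Oberhauser \cite[Theorem 14]{HLO2023}. For $r\le\pi/2$, let $D$ be the smallest probability, over all parameters, of being rejected by one task. Their theorem and a union bound place $T^*$ between order $1/D$ and order $d/D$. This determines the exponent once $D$ is computed, but leaves a factor of order $d$, which Theorem \ref{ThmMain} removes for the present model. Related work includes the exact absorption probabilities of Gaussian polytopes \cite{KZ2020} and the study of smallest enclosing balls in fixed dimension \cite{Henze2026}.

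Our main tool is Gordon's inequality \cite{Gordon1988} with its convex converse \cite{Stojnic2013,TOH2014}. Separating a low-dimensional signal subspace, and passing from local to global statements by convexity, are established ideas in this area \cite{Candes2020,Deng2022,TAH2018}. The additional difficulty here is that there may be exponentially many non-Gaussian constraints, of which only rare ones matter. We isolate those constraints and show that they become Gaussian after a local rescaling.

Section \ref{sec1} recalls the feasible sets and Section \ref{sec2} describes the task sequence. Section \ref{sec3} states the results. The longer proofs are in the appendices.

\textit{Notations}: Vectors are bold and matrices are roman bold. We write $x_+=\max\{x,0\}$; positive parts and inequalities of vectors are entrywise. The letter $g$ denotes a standard normal variable, and $\sigma$ is the uniform probability measure on the sphere. Limits are taken as $d\to\infty$. Convergence in probability and in law are written $\xrightarrow{P}$ and $\Rightarrow$, and ``w.h.p.'' means with probability tending to one.

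\section{Spherical Parameter Space and Feasible Sets}\label{sec1}

In \cite{Mir2026} the parameter space is $\mathbb S^{d-1}(\sqrt d)$. A task with Hessian eigenvalue $\lambda_i$ and loss tolerance $\eta$ per dimension accepts a geodesic ball of radius $r_i\sqrt d$, where $r_i=\sqrt{2\eta/\lambda_i}+o(1)$. As in Theorem 1 of that paper, we take these balls as the acceptable loss regions.

We divide all vectors by $\sqrt d$ and work on the unit sphere $\mathbb S^{d-1}$. Task $i$ is then described by its optimum $\Th_i$ and its \textit{level} $a_{i,d}:=\cos r_i$. The feasible set and the number of non-forgetting tasks are
\begin{equation}
\K_T:=\{\bm w\in\mathbb S^{d-1}:\ip{\bm w}{\Th_i}\ge a_{i,d}\ \text{for all } i\le T\},\qquad
T^*:=\sup\{T:\K_T\ne\emptyset\}.
\end{equation}

\section{Task Sequence from Neyman-Scott Clustered Point Process}\label{sec2}

The process $\Phi$ of \cite{Mir2026} has $N_p\sim\mathrm{Poisson}(\lambda|\mathbb S^{d-1}(\sqrt d)|)$ independent uniform parents $\bm Y_j$. Each parent has $\mathrm{Poisson}(c)$ offspring with law $\mathrm{vMF}(\bm Y_j,\kappa)$, whose density on the unit sphere is proportional to $e^{\kappa\ip{\bm Y_j}{\bm\theta}}$. Tasks are drawn from the offspring uniformly without replacement. Throughout, $\alpha_d:=\kappa/d\to\alpha\in(0,\infty)$. We allow $\lambda$ and $c$ to depend on $d$, and we condition on $N_p\ge1$.

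\begin{lemma}\label{LemIID}
Condition on $N_p=M$ and on the parents. Let $(J_i,\Th_i)_{i\ge1}$ be i.i.d., with $J_i$ uniform on $\{1,\dots,M\}$ and $\Th_i\sim\mathrm{vMF}(\bm Y_{J_i},\kappa)$ given $J_i$. The points of $\Phi$ in uniformly random order, with their parent labels, have the law of this sequence stopped at an independent $\mathrm{Poisson}(cM)$ time.
\end{lemma}
\begin{proof}
The labeled offspring form a Poisson process whose intensity is $cM$ times the law of $(J_1,\Th_1)$. Given its size, such a process is an i.i.d. sample.
\end{proof}

We define $T^*$ using the infinite sequence. The finite process then supports $\min\{T^*,|\Phi|\}$ tasks, so $c$ only decides whether the supply of tasks runs out before forgetting becomes unavoidable.

For $\beta\ge0$ put
\begin{equation}
q(\beta):=\frac{2}{1+\sqrt{1+4\beta^2}},\qquad\text{so that}\qquad q(\beta)+\beta^2q(\beta)^2=1.
\end{equation}
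Let $u:=\alpha q(\alpha)$ and $u_d:=\alpha_dq(\alpha_d)$. Then $u$ is the constant $u'_\alpha$ of \cite{Mir2026}, and $u=\alpha(1-u^2)$. We use the following standard properties of the vMF law.

\begin{lemma}\label{LemVMF}
Let $N\ge5$, and let $\bm\Xi$ have density proportional to $e^{\ip{\bm k}{\bm\xi}}$ on $\mathbb S^{N-1}$. For every unit vector $\bm e$, the variable $\ip{\bm e}{\bm\Xi}$ has a log-concave density, and
\begin{equation}\label{subg}
\EE\exp\{t\ip{\bm e}{\bm\Xi-\EE\bm\Xi}\}\le\exp\left\{\frac{t^2}{2(N-4)}\right\},\qquad t\in\RR.
\end{equation}
Moreover, uniformly in $\bm k$,
\begin{equation}\label{mean}
\EE\bm\Xi=\big(q(\|\bm k\|/N)+O(1/N)\big)\,\bm k/N.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{AppVMF}.
\end{proof}

\section{Number of Tasks under Non-Forgetting Constraint}\label{sec3}

\subsection{Fixed Number of Tasks}

\begin{theorem}\label{ThmFixed}
Let $N_p\ge1$ have any law, possibly depending on $d$. Fix $T$, suppose $a_{i,d}\to a_i\in(-1,1)$, and put
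\begin{equation}\label{energy}
\mathcal E_T:=\sum_{j=1}^{N_p}\min_{z\in\RR}\Big\{z^2+\frac1{1-u^2}\sum_{i\le T:\,J_i=j}(a_i-uz)_+^2\Big\}.
\end{equation}
\begin{enumerate}
\item[(a)] W.h.p., $\K_T$ is nonempty if $\mathcal E_T<1$ and empty if $\mathcal E_T>1$. On the event $\{\mathcal E_T<1\}$,
\begin{equation}\label{volume}
\frac1d\log\sigma(\K_T)=\frac12\log(1-\mathcal E_T)+o_P(1).
\end{equation}
\item[(b)] Suppose $N_p\to\infty$ in probability, as happens for constant $\lambda$. Then $\mathcal E_T=\sum_{i\le T}(a_i)_+^2$ w.h.p. If moreover all $a_i>0$ and $\sqrt d\,(\sum_{i\le T}a_{i,d}^2-1)\to\theta\in\RR$, then
\begin{equation}
\PP[\K_T\ne\emptyset]\longrightarrow\PP\Big[g\sqrt{2\big(1-\textstyle\sum_{i\le T}a_i^4\big)}\ge\theta\Big].
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{AppFixed}.
\end{proof}

\begin{remark}
Taking $z=u\max_{i\le T:J_i=j}(a_i)_+$ in each occupied cluster shows that $\mathcal E_T\le T(\cos r^*)_+^2$. Condition (\ref{old}) makes the right side less than one. Hence Theorem \ref{ThmFixed} contains \cite[Theorem 1]{Mir2026}, removes the hypothesis $r^*>\arccos u$, and adds the converse. Also, the smallest KL budget with which a learning channel of \cite{Mir2026} can place all its mass on $\K_T$ is $-\log\sigma(\K_T)$. Example 3 there bounds this budget from above, and (\ref{volume}) gives its exact rate.
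\end{remark}

\subsection{Growing Number of Tasks}

From now on we condition on $N_p=M$ for a fixed $M$, and put $m:=M^{-1/2}$. When the mean number of parents stays bounded, unconditional statements follow by averaging over $M$. Unless stated otherwise, all tasks have a common level $a_d\to a$.

For $a\ge0$, let $n_j$ be the number of the first $T$ tasks in cluster $j$. Then (\ref{energy}) becomes
\begin{equation}\label{urn}
\mathcal E_T=a^2\sum_{j=1}^M\frac{n_j}{1+(n_j-1)u^2},
\end{equation}
which increases almost surely to $a^2/(um)^2$ as $T\to\infty$. If $a\le um$, therefore, no fixed number of tasks forces forgetting.

Let $\bm v$ be the \textit{circumcenter} of the parents: the unit vector in their span for which $\ip{\bm v}{\bm Y_j}$ has the same positive value $m_d$ for all $j$. Define
\begin{equation}
p_d:=\PP\big[\ip{\bm v}{\Th_1}<a_d\,\big|\,\bm Y_1,\dots,\bm Y_M\big].
\end{equation}
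This is an integral of the explicit one-dimensional density (\ref{density}). We also need the functions
\begin{equation}\label{rhoA}
\varrho(\alpha,m,s):=(1-s^2)\,q\Big(\alpha\sqrt{(1-m^2)(1-s^2)}\Big),\qquad
A(\alpha,m,s):=\alpha m-\frac{s}{\varrho(\alpha,m,s)}.
\end{equation}
Written without arguments, $\varrho$ means $\varrho(\alpha,m,a)$.

\begin{theorem}\label{ThmMain}
Let $0\le a_d\to a<1$ and $\Delta_d:=a_d-u_dm$.
\begin{enumerate}
\item[(i)] If $a>um$, then $T^*$ is bounded in probability. With $\mathcal E_T$ as in (\ref{urn}), w.h.p.
\begin{equation}
\max\{T:\mathcal E_T<1\}\le T^*\le\max\{T:\mathcal E_T\le1\}.
\end{equation}
\item[(ii)] If $\Delta_d\to0$ and $\sqrt d\,\Delta_d\to+\infty$, then
\begin{equation}
\Delta_d\,T^*\xrightarrow{P}\frac{1-u^2}{2um}.
\end{equation}
\item[(iii)] If $\sqrt d\,\Delta_d\to\theta\in\RR$, then $T^*/\sqrt d\Rightarrow F(\theta-u\chi)$, where $\chi\sim\mathcal N\big(0,\frac{M-1}{2M^2}\big)$ and
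\begin{equation}\label{F}
F(x):=\sup_{s>0}\frac{(1-u^2)s}{\EE(x+ums/2+\tau g)_+^2},\qquad
\tau^2:=(1-u^2)\Big(1-\frac{2u^2m^2}{1+u^2}\Big).
\end{equation}
\item[(iv)] If $\sqrt d\,\Delta_d\to-\infty$, and in particular if $a<um$, then
\begin{equation}\label{main}
T^*=(1+o_P(1))\,\frac{\gamma_d\,d}{e\,p_d},\qquad
\gamma_d:=1-\frac{a_d}{\alpha_d\,m\,\varrho(\alpha_d,m,a_d)}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{AppMain}.
\end{proof}

Every sequence of levels allowed in the theorem has a subsequence in one of the four cases. The two bounds in (i) coincide unless some $\mathcal E_T$ equals one, in which case they differ by one. In (iv), a learner that stays at $\bm v$ first fails after $1/p_d$ tasks on average. Formula (\ref{main}) says that adapting to the observed tasks gains exactly the factor $\gamma_dd/e$. For hemispheres this factor is $d/e$, whatever $M$ and $\alpha$ are.

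Cases (ii)--(iv) follow from one threshold statement about the lower tail of $\ip{\bm v}{\Th_1}$.

\begin{proposition}\label{Prop}
Let the parents be deterministic, with Gram matrix tending to $\mathbf I_M$, and let $a_d\to a\in(-1,1)$. Let $L=L(d)\to\infty$ with $L/d\to\ell<\infty$, and let $\bar p=\bar p(d)>0$ be bounded. Suppose that $Z:=L(a_d-\ip{\bm v}{\Th_1})$ satisfies
\begin{equation}\label{H}
\PP[Z\ge y]\le C\bar p\,e^{-y}\quad(y\in\RR),\qquad \bar p^{-1}\,\mathrm{Law}(Z)\to\nu\ \text{vaguely},
\end{equation}
for a constant $C$ and a measure $\nu$ with $\nu((0,\infty))>0$. Put
\begin{equation}\label{Lambda}
\Lambda:=\sup_{t>0}\frac{\varrho t^2}{\int\EE\big(y+a_+t^2/2+t\sqrt{\varrho\ell}\,g\big)_+^2\,\nu(\mathrm dy)},
\end{equation}
and let $T=\lfloor\mu L/\bar p\rfloor$ for a constant $\mu>0$.
\begin{enumerate}
\item[(a)] If $\mu<\Lambda$, then w.h.p. $\K_T$ contains a point within $O(L^{-1/2})$ of $\bm v$.
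\item[(b)] Suppose $a_d\ge0$. If $a=0$, suppose also that $\ell>0$ and $\nu(\RR)=\infty$. If $\mu>\Lambda$, then $\K_T=\emptyset$ w.h.p.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{AppProp}.
\end{proof}

By Theorem \ref{ThmFixed}(b), every positive level contributes to forgetting when the clusters are numerous. In the exponential phase, only the tasks of largest curvature contribute.

\begin{corollary}\label{Cor}
Fix $a\in[0,um)$ and $\delta>0$. Let the levels be a deterministic sequence $(a_i)_{i\ge1}$ whose terms are either equal to $a$ or at most $a-\delta$, and let $\{i:a_i=a\}$ have asymptotic density $\omega>0$. Then $T^*=(1+o_P(1))\gamma_dd/(e\omega p_d)$, where $\gamma_d$ and $p_d$ are computed at level $a$.
\end{corollary}
\begin{proof}
See Appendix \ref{AppMain}.
\end{proof}

The last result gives the exponent in closed form. It also covers caps larger than a hemisphere, for which the problem is not convex.

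\begin{theorem}\label{ThmExp}
Fix a common level $a\in(-1,um)$, and let $\psi(\beta):=\beta^2q(\beta)+\frac12\log q(\beta)$. Then
\begin{equation}\label{I}
\frac1d\log T^*\xrightarrow{P}I:=\psi(\alpha)-\psi\Big(\alpha\sqrt{(1-m^2)(1-a^2)}\Big)-\alpha ma-\frac12\log(1-a^2)>0.
\end{equation}
If $a<0$, there is a constant $C'=C'(M,\alpha,a)$ such that, for every $\epsilon>0$, w.h.p.
\begin{equation}\label{obtuse}
(1-\epsilon)\frac{d}{e\,p_d}\le T^*\le\frac{C'd\log d}{p_d}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{AppExp}.
\end{proof}

\textit{Example 1 (Effect of the number of clusters)}: Let $\alpha=1$ and $r=80^\circ$, so that $u\approx0.618$ and $a\approx0.174$. The right side of (\ref{old}) is about $1.29$, which certifies one task. At constant parent intensity, Theorem \ref{ThmFixed} gives $T^*=33$ w.h.p. With $M$ clusters, $T^*$ is bounded in probability for $M\ge13$ and exponential in $d$ for $M\le12$. For $M=4$ we have $I\approx0.016$ and $\lim\gamma_d\approx0.467$.

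\section{Conclusion}

We replaced the sufficient condition (\ref{old}) by a sharp criterion, and determined the number of non-forgetting tasks to first order for a common radius $r\le\pi/2$ and a fixed number of clusters. For fixed $r<\pi/2$, a single parameter vector can serve exponentially many tasks exactly when the number of clusters is less than $u^2/\cos^2r$. For $r>\pi/2$ a factor $\log d$ remains in (\ref{obtuse}). When $r\ge\pi/2$ and the number of clusters diverges, our results give only $T^*\to\infty$. We have not addressed the mutual information capacity defined in \cite{Mir2026}.

\appendices

\section{Proof of Lemma \ref{LemVMF}}\label{AppVMF}
\begin{proof}
Project $\bm\Xi$ on a plane containing $\bm e$ and $\bm k$. The projection has density proportional to $(1-\|\bm x\|^2)^{(N-4)/2}e^{\ip{\bm k}{\bm x}}$ on the unit disk. This is $e^{-U}$ with $\nabla^2U\succeq(N-4)\mathbf I_2$. Marginals of a log-concave density are log-concave \cite{Prekopa1973}. The Brascamp--Lieb inequality $\operatorname{Var}h\le\EE\ip{\nabla h}{(\nabla^2U)^{-1}\nabla h}$ \cite{BL1976} gives $\operatorname{Var}\ip{\bm e}{\bm\Xi}\le1/(N-4)$ for every $\bm k$. The second derivative of $t\mapsto\log\EE e^{t\ip{\bm e}{\bm\Xi}}$ is this variance with $\bm k+t\bm e$ in place of $\bm k$. Integrating twice gives (\ref{subg}).

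For (\ref{mean}) we may assume $\beta:=\|\bm k\|/N>0$. By symmetry, $\EE\bm\Xi=\tilde q\,\bm k/N$ for some $\tilde q\ge0$. The coordinate $\xi$ of $\bm\Xi$ along $\bm k$ has density proportional to $(1-x^2)^{(N-3)/2}e^{N\beta x}$. Integrating the derivative of $(1-x^2)^{(N-1)/2}e^{N\beta x}$ over $[-1,1]$ gives $(N-1)\EE\xi=N\beta(1-\EE\xi^2)$, that is,
\[
(1-1/N)\tilde q+\beta^2\tilde q^2=1-\operatorname{Var}\xi.
\]
Hence $\tilde q\le2$ and $\tilde q+\beta^2\tilde q^2=1+O(1/N)$. The function $x+\beta^2x^2$ has slope at least one on $[0,\infty)$ and equals one at $q(\beta)$. Therefore $\tilde q=q(\beta)+O(1/N)$.
\end{proof}

\section{Proof of Theorem \ref{ThmFixed}}\label{AppFixed}
\begin{proof}
The proof in \cite{Mir2026} uses the Gram matrix of the parents and a triangle inequality. We use the Gram matrix $\mathbf\Gamma$ of $\Th_1,\dots,\Th_T$ instead. Its conditional law given the labels depends only on the partition of $\{1,\dots,T\}$ that they induce. There are finitely many partitions, so we fix one.

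For $i\ne k$, applying Lemma \ref{LemVMF} first to $\Th_i$ and then to $\Th_k$ gives
\[
\ip{\Th_i}{\Th_k}=u\ip{\bm Y_{J_i}}{\Th_k}+o_P(1)=u^2\ip{\bm Y_{J_i}}{\bm Y_{J_k}}+o_P(1)=u^2\mathbf 1\{J_i=J_k\}+o_P(1).
\]
Thus $\mathbf\Gamma\xrightarrow{P}\mathbf\Sigma$, the positive definite Gram matrix of the vectors $u\bm e_{J_i}+\sqrt{1-u^2}\,\bm f_i$, where all the $\bm e_j$ and $\bm f_i$ are orthonormal.

The least squared norm of a vector in the span of the optima that satisfies all $T$ constraints is
\[
\mathcal E^{(d)}:=\min\{\bm y^\top\mathbf\Gamma^{-1}\bm y: y_i\ge a_{i,d}\text{ for all }i\le T\}.
\]
For $d>T$, a vector of norm at most one in this span can be completed to a unit vector by adding an orthogonal component. Hence $\K_T\ne\emptyset$ if and only if $\mathcal E^{(d)}\le1$. The minimum is continuous in the levels and in the positive definite matrix. So $\mathcal E^{(d)}$ converges in probability to
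\[
\min\Big\{\sum_jz_j^2+\sum_ix_i^2:\ uz_{J_i}+\sqrt{1-u^2}\,x_i\ge a_i\text{ for all }i\le T\Big\}=\mathcal E_T.
\]
This proves the feasibility criterion.

For $\bm w\sim\sigma$, the vector $(\ip{\bm w}{\Th_i})_{i\le T}$ has density
$c_{d,T}(\det\mathbf\Gamma)^{-1/2}(1-\bm y^\top\mathbf\Gamma^{-1}\bm y)_+^{(d-T-2)/2}$ on $[-1,1]^T$, where $\log c_{d,T}=O(\log d)$. Bounding this density by its maximum over the constraint set gives the upper bound in (\ref{volume}). For the lower bound, integrate over $\bm y^*+[0,\epsilon]^T$, where $\bm y^*$ is the minimizer, and let $\epsilon\downarrow0$ after $d\to\infty$.

If $N_p\to\infty$, the labels are distinct w.h.p. Then $\mathbf\Sigma=\mathbf I_T$ and $\mathcal E_T=\sum_i(a_i)_+^2$. Given distinct labels, the optima are independent and uniform. Writing them as normalized Gaussian vectors, the central limit theorem gives
\begin{equation}\label{gram}
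\sqrt d\,(\mathbf\Gamma-\mathbf I)\Rightarrow\mathbf W,
\end{equation}
where $\mathbf W$ is symmetric with zero diagonal and independent standard normal entries above it. Let $\bm a_d=(a_{i,d})_i$ and $\bm a=(a_i)_i$. If all $a_i>0$, then $\mathbf\Gamma^{-1}\bm a_d$ has positive entries w.h.p., so $\bm y^*=\bm a_d$. Consequently $\sqrt d\,(\mathcal E^{(d)}-1)\Rightarrow\theta-\bm a^\top\mathbf W\bm a$. The variable $\bm a^\top\mathbf W\bm a$ is centered normal with variance $4\sum_{i<k}a_i^2a_k^2=2(1-\sum_ia_i^4)>0$, which proves (b).
\end{proof}

\section{Proof of Proposition \ref{Prop}}\label{AppProp}

We use the Gaussian min-max theorem in the following form \cite{Gordon1988}, \cite[Theorem II.1 and (21)]{TOH2014}. Let $\mathbf G\in\RR^{N\times n}$, $\bm g\in\RR^N$ and $\bm g'\in\RR^n$ have independent standard normal entries. For compact sets $\mathcal X\subset\RR^n$, $\mathcal Y\subset\RR^N$ and a continuous function $Q$, put
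\[
P_1=\min_{\bm x\in\mathcal X}\max_{\bm y\in\mathcal Y}\{\bm y^\top\mathbf G\bm x+Q(\bm x,\bm y)\},\qquad
P_2=\min_{\bm x\in\mathcal X}\max_{\bm y\in\mathcal Y}\{\|\bm x\|\ip{\bm g}{\bm y}+\|\bm y\|\ip{\bm g'}{\bm x}+Q(\bm x,\bm y)\}.
\]
Then $\PP[P_1<s]\le2\PP[P_2\le s]$ for all $s$. If the sets are convex and $Q$ is convex-concave, then also $\PP[P_1>s]\le2\PP[P_2\ge s]$.

\begin{lemma}\label{LemGordon}
Let $\bm h\in\RR^N$ and $0\le t_1\le t_2$. Let $\mathcal F$ be the event that $\mathbf G\bm x\ge\bm h$ for some $\bm x$ with $\|\bm x\|\in[t_1,t_2]$. Let $\mathcal F'$ be the event that $\|(\bm h+t\bm g)_+\|\le t\|\bm g'\|$ for some $t\in[t_1,t_2]$. Then $\PP[\mathcal F]\le2\PP[\mathcal F']$. If $t_1=0$, then also $\PP[\mathcal F^c]\le2\PP[(\mathcal F')^c]$.
\end{lemma}
\begin{proof}
Apply the theorem to $-\mathbf G$, with $\mathcal X=\{t_1\le\|\bm x\|\le t_2\}$, $\mathcal Y=\{\bm y\ge\bm0,\|\bm y\|\le1\}$ and $Q=\ip{\bm h}{\bm y}$. For given $\|\bm x\|$, the best direction of $\bm x$ in $P_2$ is $-\bm g'$. Hence
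\[
P_1=\min_{\bm x\in\mathcal X}\|(\bm h-\mathbf G\bm x)_+\|,\qquad
P_2=\min_{t_1\le t\le t_2}\big(\|(\bm h+t\bm g)_+\|-t\|\bm g'\|\big)_+.
\]
So $\mathcal F=\{P_1=0\}$ and $\mathcal F'=\{P_2=0\}$. Let $s\downarrow0$ in the two inequalities.
\end{proof}

\subsection{Local Form of the Constraints}

Let $V$ be the span of the parents and $n=d-M$. Orthonormalizing the parents and applying a rotation close to the identity gives an orthonormal basis $\bm e_1,\dots,\bm e_M$ of $V$ with $\|\bm e_j-\bm Y_j\|\to0$ and $\bm v=m\sum_j\bm e_j$. In this basis, $V_0:=V\cap\bm v^\perp$ is the fixed space $\{\bm\zeta\in\RR^M:\sum_j\zeta_j=0\}$.

The density of an optimum depends only on its projection on $V$. We may therefore write
\begin{equation}
\Th_i=S_i\bm v+\bm X_i+R_i\frac{\bm G_i}{\|\bm G_i\|},\qquad \bm X_i\in V_0,\quad R_i=\sqrt{1-S_i^2-\|\bm X_i\|^2},
\end{equation}
where the $\bm G_i$ are independent standard Gaussian vectors in $V^\perp$, independent of all $(J_i,S_i,\bm X_i)$. Put $Z_i=L(a_d-S_i)$. Since $\ip{\bm v}{\bm Y_j}$ does not depend on $j$, the variables $Z_i$ and $J_i$ are independent.

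Let $\mathcal I:=\{i\le T:Z_i\ge-L^{2/3}\}$. By (\ref{H}) and $L=O(d)$,
\begin{equation}\label{count}
\EE|\mathcal I|\le C\mu Le^{L^{2/3}}=e^{o(d)},\qquad
\PP\Big[\max_{i\le T}Z_i\ge L^{2/3}\Big]\le C\mu Le^{-L^{2/3}}\to0.
\end{equation}
In particular, w.h.p. $|S_i-a_d|\le L^{-1/3}$ for all $i\in\mathcal I$.

Given $(J_i,S_i)$, the vector $(\Th_i-S_i\bm v)/\sqrt{1-S_i^2}$ has the law in Lemma \ref{LemVMF} on the unit sphere of $\bm v^\perp$, with $\bm k=\kappa\sqrt{1-S_i^2}\,(\bm Y_{J_i}-m_d\bm v)$. Put $b:=\alpha\varrho>0$. By (\ref{mean}), uniformly for $|S_i-a_d|\le L^{-1/3}$,
\[
\EE[\bm X_i\mid J_i,S_i]=b(\bm e_{J_i}-m\bm v)+o(1).
\]
By (\ref{subg}), a deviation of $\bm X_i$ from this mean by a fixed $\epsilon$ has conditional probability at most $e^{-c_\epsilon d}$ for large $d$, where $c_\epsilon>0$. The same holds for a deviation of $\|\bm G_i\|/\sqrt n$ from one. A union bound using (\ref{count}) gives, uniformly over $i\in\mathcal I$,
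\begin{equation}\label{unif}
\bm X_i=b(\bm e_{J_i}-m\bm v)+o_P(1),\qquad \|\bm G_i\|/\sqrt n=1+o_P(1),\qquad R_i^2=\varrho+o_P(1).
\end{equation}
The last relation uses the identity $1-a^2-b^2(1-m^2)=\varrho$, which follows from (\ref{rhoA}).

For $\bm w\in\RR^d$ define
\[
D_i(\bm w):=L\big(a_d\|\bm w\|-\ip{\bm w}{\Th_i}\big).
\]
Then $D_i(\bm v)=Z_i$, and a nonzero $\bm w$ has $\bm w/\|\bm w\|\in\K_T$ exactly when $D_i(\bm w)\le0$ for all $i\le T$. For $\bm\zeta\in V_0$ and $\bm x\in V^\perp$, let
\[
\bm w(\bm\zeta,\bm x):=\bm v+\frac{\bm\zeta}{L}+\frac{\bm x}{\sqrt L},\qquad
\varsigma_d:=\sqrt{\varrho L/n}\ \longrightarrow\ \varsigma:=\sqrt{\varrho\ell}.
\]
For bounded $\|\bm\zeta\|$ and $\|\bm x\|$ we have $L(\|\bm w(\bm\zeta,\bm x)\|-1)=\|\bm x\|^2/2+o(1)$. By (\ref{unif}),
\begin{equation}\label{expand}
D_i(\bm w(\bm\zeta,\bm x))=Z_i+\frac a2\|\bm x\|^2-b\zeta_{J_i}-(1+\epsilon_i)\,\varsigma_d\ip{\bm x}{\bm G_i}+\epsilon_i'(\bm\zeta,\bm x),\qquad i\in\mathcal I.
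\end{equation}
Here $\epsilon_i$ and $\epsilon'_i$ are $o_P(1)$ uniformly over $i\in\mathcal I$ and bounded $(\bm\zeta,\bm x)$. For $i\notin\mathcal I$ and the same range of $(\bm\zeta,\bm x)$,
\begin{equation}\label{far}
D_i(\bm w(\bm\zeta,\bm x))\le-L^{2/3}+O(\sqrt L)<0\qquad\text{for large }d.
\end{equation}

\subsection{A Law of Large Numbers}

Let $\phi$ be either $\phi_0(y)=y$ or $\phi_1(y)=-|y|$. For $\bm\zeta\in V_0$, $t\ge0$ and $|\epsilon|\le1/2$, define
\begin{align*}
h(y,j)&:=\phi(y)+a_+t^2/2-b\zeta_j,\\
H_\epsilon(y,j,g)&:=\big(h(y,j)+t\varsigma g+\epsilon(1+|h(y,j)|+|g|)\big)_+^2,\\
\Psi_\phi^\epsilon(\bm\zeta,t)&:=\frac1M\sum_{j=1}^M\int\EE H_\epsilon(y,j,g)\,\nu(\mathrm dy).
\end{align*}
The functions $y\mapsto\EE H_\epsilon$ and $y\mapsto\EE H_\epsilon^2$ are continuous. Uniformly in $\epsilon$, they are $O(1+y^4)$ for $y\ge0$. They are $O(e^{2y})$ for $y\le0$, because there $H_\epsilon\le(y/2+C_1(1+|g|))_+^2$ for a constant $C_1$.

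By (\ref{H}), both $\bar p^{-1}\mathrm{Law}(Z)$ and $\nu$ give mass at most $Ce^{-k}$ to $(k,k+1]$ for every integer $k$. The integrals of the two functions over $|y|>y_0$ therefore vanish as $y_0\to\infty$, uniformly in $d$. For independent standard normal $g_i$, vague convergence now shows that the left side of the next display has mean tending to $\mu\Psi_\phi^\epsilon(\bm\zeta,t)$ and variance $O(1/L)$. Hence
\begin{equation}\label{LLN}
\frac1L\sum_{i\in\mathcal I}H_\epsilon(Z_i,J_i,g_i)\xrightarrow{P}\mu\Psi_\phi^\epsilon(\bm\zeta,t).
\end{equation}
Dominated convergence shows that $\Psi_\phi^\epsilon$ is continuous in $\epsilon$. Note that $\Psi_{\phi_0}^0(\bm0,t)$ is the denominator in (\ref{Lambda}).

\subsection{Feasibility Below the Threshold}

Let $\mu<\Lambda$. Choose $t>0$ and $\epsilon\in(0,1/2]$ with $\mu\Psi_{\phi_0}^\epsilon(\bm0,t)<\varrho t^2$, and put $h_i=Z_i+a_+t^2/2$. For large $d$ we have $t|\varsigma_d-\varsigma|\le\epsilon$, so (\ref{LLN}) gives
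\[
\sum_{i\in\mathcal I}\big(h_i+\epsilon(1+|h_i|)+t\varsigma_dg_i\big)_+^2\le L\big(\mu\Psi_{\phi_0}^\epsilon(\bm0,t)+o_P(1)\big).
\]
W.h.p. this is smaller than $t^2\varsigma_d^2\|\bm g'\|^2=L(\varrho t^2+o_P(1))$. Apply the second inequality of Lemma \ref{LemGordon} conditionally on $(J_i,Z_i)_{i\le T}$, with rows $(\bm G_i)_{i\in\mathcal I}$ and $t_2=t\varsigma_d$. W.h.p. there is an $\bm x\in V^\perp$ with $\|\bm x\|\le t$ and
\[
\varsigma_d\ip{\bm x}{\bm G_i}\ge h_i+\epsilon(1+|h_i|),\qquad i\in\mathcal I.
\]
When $|\epsilon_i|\le\epsilon/4$, this implies $(1+\epsilon_i)\varsigma_d\ip{\bm x}{\bm G_i}\ge h_i+\epsilon/2$. Since $a\|\bm x\|^2\le a_+t^2$, relations (\ref{expand}) and (\ref{far}) give $D_i(\bm w(\bm0,\bm x))\le0$ for all $i\le T$, w.h.p. This proves (a).

\subsection{Local Infeasibility}

From here on assume the hypotheses of (b), so that $a_+=a$.

\textit{Claim.} Let $\mathcal C$ be a compact set of pairs $(\bm\zeta,t)$ on which $\mu\Psi_\phi^0(\bm\zeta,t)>\varrho t^2$. Then w.h.p. no $(\bm\zeta,\bm x)$ with $(\bm\zeta,\|\bm x\|)\in\mathcal C$ satisfies
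\begin{equation}\label{relaxed}
D_i(\bm w(\bm\zeta,\bm x))\le Z_i-\phi(Z_i)\qquad\text{for all }i\le T.
\end{equation}

By compactness, it suffices to treat a fixed neighborhood of each $(\bm\zeta^0,t_0)\in\mathcal C$. Choose $\epsilon\in(0,1/2]$ with $\mu\Psi_\phi^{-\epsilon}(\bm\zeta^0,t_0)>\varrho(t_0+\epsilon)^2$. Let $h_i=h(Z_i,J_i)$ and $H_{-\epsilon}$ be computed at $(\bm\zeta^0,t_0)$. Choose $\delta\in(0,\epsilon]$ so small that, whenever $\|\bm\zeta-\bm\zeta^0\|\le\delta$ and $|t-t_0|\le\delta$, the function $h$ changes by at most $\epsilon/4$, and $|t\varsigma_d-t_0\varsigma|\le\epsilon$ for large $d$.

By (\ref{expand}), w.h.p. every solution of (\ref{relaxed}) in this neighborhood satisfies $(1+\epsilon_i)\varsigma_d\ip{\bm x}{\bm G_i}\ge h_i-\epsilon/2$, and hence
\[
\varsigma_d\ip{\bm x}{\bm G_i}\ge h_i-\epsilon(1+|h_i|),\qquad i\in\mathcal I.
\]
Apply the first inequality of Lemma \ref{LemGordon}, again conditionally. The probability that this system has a solution with $|\|\bm x\|-t_0|\le\delta$ is at most
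\[
2\,\PP\Big[\sum_{i\in\mathcal I}H_{-\epsilon}(Z_i,J_i,g_i)\le(t_0+\epsilon)^2\varsigma_d^2\|\bm g'\|^2\Big].
\]
This tends to zero by (\ref{LLN}) and the choice of $\epsilon$, which proves the claim.

\subsection{Infeasibility Above the Threshold}

Let $\mu>\Lambda$. Since $\sum_j\zeta_j=0$, Jensen's inequality gives $\Psi_\phi^0(\bm\zeta,t)\ge\Psi_\phi^0(\bm0,t)$. Hence $\mu\Psi_{\phi_0}^0(\bm\zeta,t)>\varrho t^2$ for all $(\bm\zeta,t)$. At $t=0$ this uses $\nu((0,\infty))>0$.

Next,
\[
t^{-2}\Psi_{\phi_1}^0(\bm0,t)=\int\EE\big(-|y|/t+at/2+\varsigma g\big)_+^2\,\nu(\mathrm dy)\longrightarrow\infty\qquad(t\to\infty).
\]
This follows from Fatou's lemma, both when $a>0$ and when $\varsigma>0$ and $\nu(\RR)=\infty$. Choose $K>0$ with $\mu\Psi_{\phi_1}^0(\bm0,K)>\varrho K^2$. Every $\bm\zeta\in V_0$ has a coordinate at most $-\|\bm\zeta\|/M$, so
\[
\Psi_{\phi_1}^0(\bm\zeta,t)\ge\frac1{2M}\int\big(b\|\bm\zeta\|/M-|y|\big)_+^2\,\nu(\mathrm dy).
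\]
Choose $K'>0$ so that the right side exceeds $\varrho K^2/\mu$ when $\|\bm\zeta\|=K'$. For $M=1$ there is no such $\bm\zeta$, and $K'$ is arbitrary. Let
\[
\mathcal B:=\{\bm\zeta/L+\bm x/\sqrt L:\ \|\bm\zeta\|\le K',\ \|\bm x\|\le K\}.
\]
This is a convex neighborhood of the origin in $\bm v^\perp$. On its relative boundary $\partial\mathcal B$ we have $\mu\Psi_{\phi_1}^0(\bm\zeta,\|\bm x\|)>\varrho\|\bm x\|^2$. The claim, applied to $\phi_0$ and to $\phi_1$, shows that w.h.p. both of the following hold:
\begin{enumerate}
\item[(A)] no $\bm w\in\bm v+\mathcal B$ has $D_i(\bm w)\le0$ for all $i\le T$;
\item[(B)] no $\bm w\in\bm v+\partial\mathcal B$ has $D_i(\bm w)\le2(Z_i)_+$ for all $i\le T$.
\end{enumerate}

The average $\bar{\Th}$ of the $T$ optima satisfies $\EE\|\bar{\Th}-\EE\Th_1\|^2\le1/T\to0$, and $\EE\Th_1=um\bm v+o(1)$ by (\ref{mean}). Every $\bm w^*\in\K_T$ has $\ip{\bm w^*}{\bar{\Th}}\ge a_d\ge0$. So w.h.p. every such point has $\ip{\bm w^*}{\bm v}\ge-1/2$.

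Suppose that all these events hold and that $\bm w^*=s\bm v+\bm w'\in\K_T$, with $\bm w'\perp\bm v$. If $s>0$ and $\bm w'/s\in\mathcal B$, then $\bm w^*/s$ contradicts (A). Otherwise $\bm w'\ne\bm0$, and there is a $k>0$ with $k\bm w'\in\partial\mathcal B$. If $s>0$, then $k<1/s$. If $-1/2\le s\le0$, then $\|\bm w'\|\ge1/2$ and $k=O(L^{-1/2})$. In both cases $0\le1-ks\le2$ for large $d$. Since $a_d\ge0$, each $D_i$ is convex and positively homogeneous. Therefore
\[
D_i(\bm v+k\bm w')=D_i\big((1-ks)\bm v+k\bm w^*\big)\le(1-ks)Z_i+kD_i(\bm w^*)\le2(Z_i)_+
\]
for all $i\le T$, contradicting (B). Hence $\K_T=\emptyset$ w.h.p., which proves (b). \hfill$\square$

\section{Proof of Theorem \ref{ThmMain} and Corollary \ref{Cor}}\label{AppMain}

\subsection{Case (i)}

The law of the labels does not depend on $d$, and (\ref{urn}) increases strictly to $a^2/(um)^2>1$ almost surely. Given $\epsilon>0$, choose $T_0$ with $\PP[\mathcal E_{T_0}>1]\ge1-\epsilon$. Apply Theorem \ref{ThmFixed} to each $T\le T_0$, and let $\epsilon\downarrow0$.

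\subsection{Law of the Projection on the Circumcenter}

Let $\mathbf\Gamma$ now be the Gram matrix of the parents, and let $\bm1$ be the all-ones vector. Then
\begin{equation}\label{circ}
m_d=(\bm1^\top\mathbf\Gamma^{-1}\bm1)^{-1/2},\qquad \bm v=m_d\sum_j(\mathbf\Gamma^{-1}\bm1)_j\bm Y_j.
\end{equation}
The parents satisfy (\ref{gram}). So $\sqrt d\,(m_d-m)\Rightarrow\chi:=\frac12m^3\bm1^\top\mathbf W\bm1$, which is centered normal with variance $(M-1)/(2M^2)$. Both $p_d$ and the conditional law of $T^*$ depend on the parents only through $\mathbf\Gamma$. By Skorokhod's representation and bounded convergence, it suffices to treat deterministic parents with
\begin{equation}\label{det}
\mathbf\Gamma\to\mathbf I_M,\qquad \sqrt d\,(m_d-m)\to\chi\in\RR.
\end{equation}

Let $S=\ip{\bm v}{\Th_1}$. Its law is the same in every cluster. By Lemma \ref{LemVMF}, it has a log-concave density, it satisfies (\ref{subg}) with $N=d$, and $\EE S=u_dm_d+O(1/d)$. Put $\mathcal M_N(k)=\int_{\mathbb S^{N-1}}e^{k\xi_1}\sigma(\mathrm d\bm\xi)$. Integrating over the directions orthogonal to $\bm v$ shows that the density is
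\begin{equation}\label{density}
f(s)=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\,(1-s^2)^{\frac{d-3}2}e^{\kappa m_ds}\,
\frac{\mathcal M_{d-1}\big(\kappa\sqrt{(1-m_d^2)(1-s^2)}\big)}{\mathcal M_d(\kappa)},\qquad |s|<1.
\end{equation}
By (\ref{mean}), $(\log\mathcal M_N)'(k)=(q(k/N)+O(1/N))k/N$. Write $\beta=\alpha_d\sqrt{(1-m_d^2)(1-s^2)}$ and use $1+\beta^2q(\beta)=1/q(\beta)$. Uniformly on compact subsets of $(-1,1)$, we get
\begin{equation}\label{score}
(\log f)'(s)=d\Big(\alpha_dm_d-\frac{s\,(1+\beta^2q(\beta))}{1-s^2}\Big)+O(1)=d\,A(\alpha_d,m_d,s)+O(1).
\end{equation}

The function $A$ is smooth. The value $\varrho_s:=\varrho(\alpha,m,s)$ is the positive root of $\varrho_s+\alpha^2(1-m^2)\varrho_s^2=1-s^2$. Implicit differentiation gives
\begin{equation}\label{slope}
\partial_sA(\alpha,m,s)=-\frac1{\varrho_s}-\frac{2s^2}{\varrho_s^2\big(1+2\alpha^2(1-m^2)\varrho_s\big)}\le-1.
\end{equation}
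At $s=um$ the root is $\varrho_s=1-u^2$, because $\alpha(1-u^2)=u$. Substitution gives
\begin{equation}\label{zero}
A(\alpha,m,um)=0,\qquad \partial_sA(\alpha,m,um)=-1/\tau^2.
\end{equation}
These identities hold for all $\alpha>0$ and $m\in(0,1]$, with the corresponding $u$ and $\tau$.

In each remaining case we verify (\ref{H}). Since the sets $\K_T$ decrease, Proposition \ref{Prop} then gives $\bar p\,T^*/L\xrightarrow{P}\Lambda$.

\subsection{Cases (ii) and (iii)}

Here $a=um>0$ and $\varrho=1-u^2$. Take $\bar p=1$, with $L=1/\Delta_d$ in case (ii) and $L=\sqrt d$ in case (iii). Then $\ell=0$ and $L=O(\sqrt d)$. By (\ref{det}), $\EE Z$ tends to $1$ in case (ii) and to $\theta-u\chi$ in case (iii). By (\ref{subg}), $\EE e^Z$ is bounded, which gives the tail bound in (\ref{H}).

In case (ii), $\operatorname{Var}Z=O(L^2/d)\to0$, so $\nu$ is the unit mass at $1$. Hence
\[
\Lambda=\sup_{s>0}\frac{\varrho s}{(1+as/2)^2}=\frac{\varrho}{2a}=\frac{1-u^2}{2um}.
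\]

In case (iii), the variables $\sqrt d\,(S-u_dm_d)$ are tight by (\ref{subg}). By (\ref{score}) and (\ref{zero}), the logarithmic derivative of their density converges to $-y/\tau^2$, locally uniformly in $y$. They therefore converge in law to $\mathcal N(0,\tau^2)$. Thus $\nu=\mathcal N(\theta-u\chi,\tau^2)$ and $\Lambda=F(\theta-u\chi)$. Averaging over the parents proves (iii).

\subsection{Case (iv)}

The computation up to (\ref{LambdaExp}) also applies to negative levels. Take $L=(\log f)'(a_d)$ and $\bar p=f(a_d)/L$. By (\ref{slope}) and (\ref{zero}),
\[
\alpha_dm\gamma_d=A(\alpha_d,m,a_d)\ge|\Delta_d|,
\]
and $\sqrt d\,|\Delta_d|\to\infty$. Hence (\ref{det}) and (\ref{score}) give
\begin{equation}\label{L}
L=d\,A(\alpha_d,m,a_d)+O(\sqrt d)=(1+o(1))\,\alpha m\gamma_dd,\qquad L/\sqrt d\to\infty,\qquad \ell=\alpha m-a/\varrho.
\end{equation}

The density of $Z$ is $f(a_d-y/L)/L$. By log-concavity it is at most $\bar pe^{-y}$ for all $y$. For bounded $y$, (\ref{score}) gives $(\log f)'(a_d-y/L)=L+O(1+d/L)=L(1+o(1))$. So the density divided by $\bar p$ converges to $e^{-y}$. This proves (\ref{H}) with $\nu(\mathrm dy)=e^{-y}\mathrm dy$ on $\RR$. Dominated convergence gives
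\begin{equation}\label{pd}
p_d=\PP[Z>0]=(1+o(1))\,\bar p,
\end{equation}
so $\bar p$ is bounded.

Since $\int\EE(y+x+sg)_+^2e^{-y}\mathrm dy=2e^{x+s^2/2}$, we obtain
\begin{equation}\label{LambdaExp}
\Lambda=\sup_{t>0}\frac{\varrho t^2}{2}\,e^{-(a_++\varrho\ell)t^2/2}=\frac{\varrho}{e\,(a_++\varrho\ell)}.
\end{equation}
For $a\ge0$ this equals $1/(e\alpha m)$. If $a=0$, then $\ell=\alpha m>0$ and $\nu(\RR)=\infty$, so Proposition \ref{Prop}(b) applies in that case too. Combining $\bar p\,T^*/L\xrightarrow{P}1/(e\alpha m)$ with (\ref{L}) and (\ref{pd}) proves (\ref{main}). \hfill$\square$

\subsection{Unequal Levels}

Let $L$, $\bar p$ and $\Lambda$ be as in case (iv) at level $a$, and let $T=\lfloor\mu L/(\omega\bar p)\rfloor$. Among the first $T$ tasks, $(\mu+o(1))L/\bar p$ have level $a$, and their optima are i.i.d. If $\mu>\Lambda$, these tasks alone have no common point w.h.p. If $\mu<\Lambda$, w.h.p. they have a common point within $o(1)$ of $\bm v$. By (\ref{H}),
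\[
\PP\Big[\min_{i\le T}\ip{\bm v}{\Th_i}\le a-\delta/2\Big]=O(Le^{-L\delta/2})\to0.
\]
So w.h.p. that point also satisfies every task of level at most $a-\delta$. This proves Corollary \ref{Cor}. \hfill$\square$

\section{Proof of Theorem \ref{ThmExp}}\label{AppExp}
\begin{proof}
We again assume (\ref{det}) and use $L$ and $\bar p$ from case (iv). Let $a<0$. Then (\ref{LambdaExp}) gives $\Lambda=1/(e\ell)$, and $L=(\ell+o(1))d$ with $\ell>0$. Proposition \ref{Prop}(a) gives the lower bound in (\ref{obtuse}).

For the upper bound, we first show that for large $d$, every unit vector $\bm w$ and every $s$,
\begin{equation}\label{depth}
\PP[\ip{\bm w}{\Th_1}<s]\ge\frac1M\PP[S<s].
\end{equation}
We may assume $\bm w\ne\bm v$. By (\ref{circ}), $\bm v$ is a positive combination of the parents. Since $\ip{\bm w-\bm v}{\bm v}\le0$, some $j$ has $\ip{\bm w}{\bm Y_j}\le\ip{\bm v}{\bm Y_j}$. The reflection that exchanges $\bm v$ and $\bm w$ maps
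\[
\{\bm\theta:\ip{\bm v}{\bm\theta}<s\le\ip{\bm w}{\bm\theta}\}\quad\text{onto}\quad\{\bm\theta:\ip{\bm w}{\bm\theta}<s\le\ip{\bm v}{\bm\theta}\}.
\]
It moves each point of the first set by a positive multiple of $\bm v-\bm w$, so it does not decrease the $\mathrm{vMF}(\bm Y_j,\kappa)$ density. Hence $\PP[\ip{\bm w}{\Th_1}<s\mid J_1=j]\ge\PP[S<s]$, which gives (\ref{depth}).

Take a $(1/d)$-net of the sphere with at most $(3d)^d$ points. If $\K_T\ne\emptyset$, some net point has inner product at least $a-1/d$ with all $T$ optima. From case (iv), $\PP[S<a-1/d]=\PP[Z>L/d]=(e^{-\ell}+o(1))p_d$. By (\ref{depth}),
\[
\PP[\K_T\ne\emptyset]\le(3d)^d\exp\big\{-T(e^{-\ell}+o(1))p_d/M\big\}.
\]
This proves the upper bound in (\ref{obtuse}) with $C'=2Me^{\ell}$.

For every fixed $a\in(-1,um)$, relations (\ref{main}), (\ref{obtuse}) and (\ref{pd}) now give $\log T^*=-\log f(a)+O(\log d)$ w.h.p. If $\beta_N\to\beta$, Laplace's method gives
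\[
\frac1N\log\mathcal M_N(N\beta_N)\to\max_{|x|<1}\Big\{\beta x+\frac12\log(1-x^2)\Big\}=\psi(\beta),
\]
with the maximum attained at $x=\beta q(\beta)$. Substituting in (\ref{density}) yields $-d^{-1}\log f(a)\to I$. Finally, $a<um=\lim\EE S$, so $p_d$ is exponentially small by (\ref{subg}). Hence $I>0$.
\end{proof}

\end{document}
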